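\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cmin}{c_{\min}}
\newcommand{\cmax}{c_{\max}}

\title{A Short Proof of Maximal Disclosure in Data Markets\\ with Free Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the data market of Ananthakrishnan, Fallah and Jordan, in which $K$ sellers commit to giving away some samples before a buyer runs a procurement auction. Their main theorem says that, for large $K$, the unique equilibrium has every seller give away as many samples as allowed. We derive both existence and uniqueness from one inequality: a seller who shares less than the maximum, and no more than any rival, gains by switching to the maximum. The proof needs no order statistics, no estimates of how payoffs scale with $K$, and no case distinction between strategy profiles. It also shows that the sellers' game is dominance solvable, so uniqueness extends to mixed and correlated equilibria. We include a short proof of the companion theorem that free samples can be absent in equilibrium, and obtain it for every nondegenerate prior.
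\end{abstract}

\section{Introduction}

A buyer of data usually cannot judge its quality before paying for it. Sellers can help by offering free samples, but the samples may turn out badly, and a buyer who learns that the data is precise needs less of it. \citet{AFJ}, henceforth AFJ, ask whether competition is enough to bring free samples about. This paper gives simpler proofs of their answers.

In their model, each of $K$ sellers commits to a number of free samples, at most $M$, before learning the variance and the cost of its data. The buyer inspects the samples and scores each seller by posterior mean variance times virtual cost. The lowest score wins. AFJ prove two theorems about this game, and we keep their numbering.

\paragraph{Theorem 1 (Informal)}
Fix the number of sellers. If bad data is sufficiently noisy, it is an equilibrium for nobody to offer free samples.

\medskip
The reason is that the quantity sold is proportional to the square root of the buyer's estimate of the variance. Let $1-\mu$ be the prior probability of bad data. As bad data becomes very noisy, a silent seller earns $\sqrt{1-\mu}$ in suitable units, while one who deviates earns at most $1-\mu$. This works for every $\mu\in(0,1)$, whereas AFJ take $\mu$ sufficiently close to one. Our main subject is their second theorem.

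\paragraph{Theorem 2 (Informal)}
Fix everything except the number of sellers. If there are enough sellers, the free-sample game has exactly one equilibrium, in which everyone shares $M$ samples.

\medskip
AFJ prove this by estimating payoffs in their Lemmas 2 and 4--7. They bound the payoff at a symmetric profile below by $\Omega(K^{-2})$. When $J$ sellers share $M$ samples, they use conditional order statistics to bound the payoffs of those sellers below by $\Omega(J^{-3})$, and they show that all other payoffs are exponentially small in $J$. Existence and uniqueness are then argued separately, the latter in two cases according to whether $J$ exceeds $K^{1/4}$.

These estimates become unnecessary if we look at a seller who shares the \emph{fewest} samples, say $m<M$. Its score always exceeds a certain floor $a_m$, so it earns nothing unless all rival scores exceed $a_m$ too. Condition on that event. By sharing $M$ samples, the seller would have a fixed chance of scoring below $a_m$ and winning outright. With $m$ samples, it must beat $K-1$ independent rivals, each of whom can score arbitrarily close to $a_m$, so its conditional payoff tends to zero. The probability of the conditioning event carries all the dependence on the rivals' choices, and it cancels from the comparison. Section~\ref{sec:proof} gives this argument in full. The only outside result we use, beyond elementary probability, is Myerson's characterization of incentive compatibility.

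\subsection{Related Work}

\paragraph{Free samples in data markets.}
The model, the mechanism and both theorems are due to AFJ, and theirs are the only earlier proofs we know. We reuse, and reprove, their observations that the posterior mean variance has a floor that decreases with the sample size (their Lemma 4) and that samples reveal quality when the variance ratio is large (their Lemma 3). The idea that one of many independent rivals will undercut a seller who shares too little is also theirs. What we add to the proof of Theorem~\ref{thm:max} is the choice of deviator and the conditioning at that seller's own floor. \citet{DM} study free samples offered by a single data seller.

\paragraph{Competition and disclosure.}
\citet{GK} examine when competition among senders increases the information revealed. \citet{Ivanov} shows, for differentiated products, that full disclosure is the unique symmetric equilibrium once sellers are numerous enough. \citet{AK} obtain full disclosure in the limit of many senders. We do not use these results.

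\paragraph{Unraveling.}
Arguing from an extreme participant recalls the unraveling arguments of \citet{Grossman} and \citet{Milgrom}. There the best type in a pool breaks away. Here sellers move before they know their types, and it is the least informative policy that is abandoned. Conditioning on the only event in which an action can matter is likewise familiar, for instance from strategic voting \citep{AB}.

\section{Model}

We recall the model of AFJ. A buyer wants to estimate a number $\theta$. Seller $i\in[K]$ can produce i.i.d.\ samples from $\mathcal N(\theta,\sigma_i^2)$ at a private unit cost $c_i$. The standard deviation $\sigma_i$ equals $\sigma_L>0$ with probability $\mu\in(0,1)$ and $\sigma_H>\sigma_L$ otherwise. We write $r:=\sigma_H/\sigma_L$. The cost has cdf $F$ and positive density $f$ on $[\cmin,\cmax]$, with $\cmin>0$. All qualities and costs are independent.

\paragraph{Timing and information.}
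Fix $M\ge2$. Before qualities and costs are drawn, each seller commits to a number $m_i\in\mathcal M:=\{0,2,3,\dots,M\}$. Afterwards it supplies $m_i$ free samples and reports a cost. The buyer updates by Bayes' rule from the sample variance $S_i^2$. For $m_i\ge2$, the statistic $Q_i:=(m_i-1)S_i^2$ has law $\sigma_i^2\chi^2_{m_i-1}$ given $\sigma_i$. The likelihood ratio of $\sigma_L$ to $\sigma_H$ and the posterior mean variance are therefore
\begin{equation}\label{eq:posterior}
\Lambda_i=r^{m_i-1}\exp\Big(-\frac{Q_i}{2}\big(\sigma_L^{-2}-\sigma_H^{-2}\big)\Big),
\qquad
\bar\sigma_i^2=v(\Lambda_i):=\sigma_L^2+\frac{\sigma_H^2-\sigma_L^2}{1+\frac{\mu}{1-\mu}\Lambda_i}.
\end{equation}
For $m_i=0$ we put $\Lambda_i=1$, so that $\bar\sigma_i^2=v(1)=\mu\sigma_L^2+(1-\mu)\sigma_H^2$. The function $v$ is strictly decreasing.

\paragraph{Estimation.}
The free samples are discarded. The buyer purchases an integer number $n_i\ge0$ of new samples from seller $i$ for a payment $t_i$. It averages the sample means with weights $w_i\ge0$ that sum to one and vanish when $n_i=0$. Under its beliefs the estimate has variance $\sum_i w_i^2\bar\sigma_i^2/n_i$, with $0/0:=0$. If nothing is bought, the variance is infinite.

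\paragraph{Utility functions.}
Seller $i$ receives $t_i-c_in_i$. The buyer's loss is the variance plus $\lambda\sum_it_i$, where $\lambda>0$.

\paragraph{Solution concept.}
Given the beliefs, a direct mechanism is \emph{feasible} if it is Bayesian incentive compatible (BIC) in the cost reports and interim individually rational (IR). It is \emph{$\zeta$-approximate} if it is feasible and its expected loss is at most $1+\zeta$ times that of every feasible mechanism. Once a mechanism is fixed for each belief profile, let $\bar U_i(\bm m)$ be the ex-ante utility of seller $i$ under the commitments $\bm m\in\mathcal M^K$. These payoffs define the \emph{free-sample game}. A \emph{$\zeta$-approximate subgame perfect equilibrium} consists of $\zeta$-approximate mechanisms and an exact pure Nash equilibrium of the resulting free-sample game.

\section{The Mechanism Design Subproblem}

We first describe the buyer's mechanism and compute what sellers earn in it.

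\begin{assumption}[Regularity]\label{ass:regular}
The virtual cost $\psi(c):=c+F(c)/f(c)$ is non-decreasing.
\end{assumption}

Define the \emph{score} and the \emph{rent} of seller $i$ by
\[
X_i:=\bar\sigma_i^2\,\psi(c_i),
\qquad
R_i:=\bigg\lfloor\frac{\bar\sigma_i}{\sqrt{\lambda\psi(c_i)}}\bigg\rfloor\frac{F(c_i)}{f(c_i)}.
\]
Given reports $\bm c$, the \emph{AFJ mechanism} selects a seller $i^*$ of lowest score, with ties broken by an independent, uniformly random priority order. It buys $\lfloor n^*\rfloor$ samples from $i^*$, where $n^*:=\bar\sigma_{i^*}/\sqrt{\lambda\psi(c_{i^*})}$, and none from the others. The payments are $t_i(\bm c)=c_in_i(\bm c)+\int_{c_i}^{\cmax}n_i(z,\bm c_{-i})\,dz$. As in AFJ, the effect of rounding is controlled by the condition
\begin{equation}\label{eq:alpha}
\sigma_L\ge\alpha\sqrt{\lambda\psi(\cmax)}\qquad\text{with }\alpha\ge3,
\end{equation}
which guarantees $n^*\ge\alpha$.

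\begin{proposition}[AFJ]\label{prop:mech}
Under Assumption~\ref{ass:regular} and \eqref{eq:alpha}, the AFJ mechanism is $1/(\alpha-1)$-approximate, and
\begin{equation}\label{eq:payoff}
\bar U_i(\bm m)=\E\big[R_i\,\ind\{i^*=i\}\big].
\end{equation}
\end{proposition}

\begin{proof}
Fix the beliefs. In any mechanism, let $\bar n_i(c)$ and $u_i(c)$ be the expected quantity and utility of seller $i$ with cost $c$ under truthful reporting. By the lemma of \citet{Myerson}, in its procurement form, BIC holds if and only if each $\bar n_i$ is non-increasing and $u_i(c)=u_i(\cmax)+\int_c^{\cmax}\bar n_i(z)\,dz$. In that case IR means $u_i(\cmax)\ge0$, and Fubini's theorem gives
\begin{equation}\label{eq:myerson}
\E[t_i-c_in_i]=u_i(\cmax)+\E\big[n_iF(c_i)/f(c_i)\big].
\end{equation}
In the AFJ mechanism, $n_i$ is non-increasing in $c_i$ by Assumption~\ref{ass:regular}, and the payments give the integral formula with $u_i(\cmax)=0$. So the mechanism is feasible, and averaging \eqref{eq:myerson} over beliefs yields \eqref{eq:payoff}.

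By \eqref{eq:myerson}, the expected loss of a feasible mechanism is at least the expectation of the left side below, with equality for the AFJ mechanism. Applying the AM--GM inequality to each summand,
\[
\sum_i\Big(\frac{w_i^2\bar\sigma_i^2}{n_i}+\lambda n_i\psi(c_i)\Big)
\ge\sum_i2w_i\sqrt{\lambda X_i}\ge2\sqrt{\lambda X_{i^*}}.
\]
Buying exactly $n^*$ samples from $i^*$ alone would attain this bound. Rounding down does not raise the second term, and it multiplies the first by at most $n^*/(n^*-1)\le1+1/(\alpha-1)$.
\end{proof}

\section{Free-Sample Equilibria}

From now on the buyer runs the AFJ mechanism. By \eqref{eq:payoff}, the sellers play a contest: they draw independent pairs $(X_i,R_i)$, the law of each depending only on $m_i$, and the seller with the lowest score collects its rent. We adopt the remaining assumption of AFJ.

\begin{assumption}[Bounded density]\label{ass:density}
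There are constants $0<\ell\le L$ with $\ell\le f\le L$ on $[\cmin,\cmax]$.
\end{assumption}

Under both assumptions and \eqref{eq:alpha}, we have $0<R_i\le\sigma_H/(\ell\sqrt{\lambda\cmin})$ almost surely. The two subsections below are independent of each other.

\subsection{The uninformative equilibrium}

\begin{theorem}[No free samples]\label{thm:zero}
Let Assumptions~\ref{ass:regular} and~\ref{ass:density} hold. Fix any $K\ge1$, any $\mu\in(0,1)$, and any $\sigma_L$ satisfying \eqref{eq:alpha}. For all sufficiently large $\sigma_H$, the profile $(0,\dots,0)$ and the AFJ mechanism form a $1/(\alpha-1)$-approximate subgame perfect equilibrium.
\end{theorem}

Theorem 1 of AFJ asserts that, for each $K$ and $\zeta>0$, some choice of $\sigma_L,\sigma_H,\mu$ admits a $\zeta$-approximate equilibrium of this kind. It follows by taking $\alpha=\max\{3,1+1/\zeta\}$.

\subsubsection{Proof of Theorem~\ref{thm:zero}}

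Fix a seller $i$. We let $\sigma_H\to\infty$ while holding fixed the costs, the priority order and the event that $i$ has high variance. Put $H:=F(c_i)/\big(f(c_i)\sqrt{\lambda\psi(c_i)}\big)$. This variable is bounded and almost surely positive, and $R_i/\sigma_H\le H$.

\paragraph{Utility before deviation.}
Let $A$ be the event that $i$ wins when nobody shares samples. It is determined by the costs and the priority order, and has probability $1/K$. Hence $W:=\E[H\ind_A]$ is positive and does not depend on $\sigma_H$. Since $v(1)/\sigma_H^2\to1-\mu$, dominated convergence gives
\[
\bar U_i(\bm 0)/\sigma_H\to\sqrt{1-\mu}\;W.
\]

\paragraph{Utility after deviation.}
Suppose that $i$ alone shares $m\ge2$ samples. Write $Q_i=\sigma_i^2Z$, where $Z\sim\chi^2_{m-1}$ is also held fixed. If $i$ has low variance, then $\Lambda_i=r^{m-1}e^{-(1-r^{-2})Z/2}\to\infty$, so $\bar\sigma_i/\sigma_H\to0$ and $R_i/\sigma_H\to0$. If $i$ has high variance, then $\Lambda_i=r^{m-1}e^{-(r^2-1)Z/2}\to0$ almost surely, so eventually $\bar\sigma_i^2>v(1)$. From then on $i$ can win only if its virtual cost is strictly the lowest, which implies $A$. By the reverse Fatou lemma and the independence of quality from $(H,A)$,
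\[
\limsup_{\sigma_H\to\infty}\ \bar U_i(m,\bm 0_{-i})/\sigma_H
\le\E\big[H\ind_A\ind\{\sigma_i=\sigma_H\}\big]=(1-\mu)W<\sqrt{1-\mu}\;W.
\]
There are finitely many deviations, so all are unprofitable for large $\sigma_H$. Proposition~\ref{prop:mech} supplies the buyer's guarantee.\qed

\subsection{The maximally informative equilibrium}

We now fix the parameters and let the market grow.

\begin{theorem}[Maximal disclosure with many sellers]\label{thm:max}
Let Assumptions~\ref{ass:regular} and~\ref{ass:density} hold, and fix any $\sigma_L,\sigma_H,\mu$ with $\sigma_L$ satisfying \eqref{eq:alpha}. There is a $\bar K$ such that, for every $K\ge\bar K$:
\begin{itemize}
\item The profile $(M,\dots,M)$ and the AFJ mechanism form a $1/(\alpha-1)$-approximate subgame perfect equilibrium.
\item Under that mechanism, $(M,\dots,M)$ is the only equilibrium of the free-sample game, whether pure, mixed or correlated. It is also the only profile that survives iterated deletion of strictly dominated strategies.
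\end{itemize}
\end{theorem}

Theorem 2 of AFJ consists of the first item and uniqueness among all pure profiles, symmetric or not.

\subsubsection{Proof of Theorem~\ref{thm:max}}\label{sec:proof}

Write $\Pr_k$ and $\E_k$ for probability and expectation over the score and rent $(X,R)$ of a single seller who shares $k$ samples. These do not depend on $K$. Put $v_0:=v(1)$ and $v_m:=v(r^{m-1})$ for $m\ge2$, and define the \emph{floors} $a_m:=v_m\cmin$. Since $v$ is strictly decreasing and $r>1$,
\[
a_0>a_2>\dots>a_M.
\]
The first lemma says that a seller stays above its own floor, and that anyone who shares at least as much can land just above that floor.

\begin{lemma}[Floors]\label{lem:floor}
Let $m\le k$ belong to $\mathcal M$. Then $\Pr_m(X>a_m)=1$, and $\Pr_k(a_m<X<x)>0$ for every $x>a_m$.
\end{lemma}

\begin{proof}
With no samples, $\bar\sigma^2=v_0$. With $k\ge2$ samples, $Q$ has positive density on $(0,\infty)$, and \eqref{eq:posterior} maps this interval continuously onto the range $(v_k,\sigma_H^2)$ of $\bar\sigma^2$. As $\psi(c)\ge c>\cmin$ almost surely, the first claim follows.

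For the second, choose $\varepsilon>0$ with $(v_m+\varepsilon)(\cmin+\varepsilon)<x$. The event $v_m\le\bar\sigma^2<v_m+\varepsilon$ has positive probability under $\Pr_k$: for $k\ge2$ because $v_k\le v_m<\sigma_H^2$, and for $k=0$ because then $m=0$. So does the independent event $\cmin<\psi(c)<\cmin+\varepsilon$, because $c\le\psi(c)\le c+(L/\ell)(c-\cmin)$ and $f\ge\ell$. Together these events give $a_m<X<x$.
\end{proof}

\begin{lemma}[A seller who shares the least prefers the maximum]\label{lem:key}
There is a $\bar K$ such that, whenever $K\ge\bar K$, $m\in\mathcal M\setminus\{M\}$, and $m_j\ge m$ for all $j\ne i$,
\[
\bar U_i(M,\bm m_{-i})>\bar U_i(m,\bm m_{-i}).
\]
\end{lemma}

\begin{proof}
Let $P:=\prod_{j\ne i}\Pr(X_j>a_m)$ be the probability that all rivals score above $a_m$. For $x>a_m$, let
\[
p_m(x):=\min_{k\in\mathcal M,\ k\ge m}\ \Pr\nolimits_k(a_m<X<x).
\]
Both quantities are positive by Lemma~\ref{lem:floor}.

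Suppose $i$ shares $M$ samples. It wins whenever its score is below $a_m$ and all rival scores are above $a_m$. By \eqref{eq:payoff} and independence,
\begin{equation}\label{eq:lower}
\bar U_i(M,\bm m_{-i})\ \ge\ P\cdot\E_M\big[R\,\ind\{X<a_m\}\big].
\end{equation}
Suppose instead that $i$ shares $m$ samples. Its score is almost surely some $x>a_m$, and it wins only if every rival scores at least $x$. For each rival $j$,
\[
\Pr(X_j\ge x)\le\Pr(X_j>a_m)-p_m(x)\le\Pr(X_j>a_m)\,\big(1-p_m(x)\big).
\]
Multiplying over the rivals and averaging over $(X_i,R_i)$ gives
\begin{equation}\label{eq:upper}
\bar U_i(m,\bm m_{-i})\ \le\ P\cdot\E_m\big[R\,(1-p_m(X))^{K-1}\big].
\end{equation}

The expectation in \eqref{eq:lower} does not depend on $K$. It is positive, since $R>0$ almost surely and $\Pr_M(a_M<X<a_m)>0$ by Lemma~\ref{lem:floor}. The expectation in \eqref{eq:upper} tends to zero as $K\to\infty$, by dominated convergence. Neither depends on $i$ or $\bm m_{-i}$, and there are finitely many values of $m$. So beyond a single threshold $\bar K$, the second expectation is smaller than the first for every $m<M$. As $P>0$, the lemma follows.
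\end{proof}

Now let $K\ge\bar K$.

\paragraph{Existence.}
If all rivals share $M$ samples, Lemma~\ref{lem:key} applies to every $m<M$. Hence $(M,\dots,M)$ is a strict Nash equilibrium. By Proposition~\ref{prop:mech}, the mechanism is $1/(\alpha-1)$-approximate.

\paragraph{Uniqueness.}
Take any equilibrium, whether pure, mixed or correlated. Let $m$ be the smallest number that any seller plays with positive probability. If $m<M$, then by Lemma~\ref{lem:key} that seller gains strictly by playing $M$ whenever it would have played $m$. So $m=M$. Finally, the lemma says that $M$ strictly dominates $m$ once all numbers below $m$ have been deleted. Deleting the elements of $\mathcal M\setminus\{M\}$ in increasing order leaves only $M$.\qed

\section{Conclusion}

Maximal disclosure in a large data market follows from comparing two payoffs of the seller who shares the least. The comparison uses only that the menu of trial sizes is finite, that sellers' draws are independent, that rents are positive and integrable, and that scores have strictly decreasing floors as in Lemma~\ref{lem:floor}. Normality is needed only to establish those floors. The same proof therefore applies to any other sampling model that has them, which is one route to the non-Gaussian extension proposed by AFJ. We have not tried to determine the smallest valid $\bar K$.

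\end{document}
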